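# When Does Momentum Fall Between Projection and Reflection? A Short Proof of the Random-Query Risk Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

An online associative memory that switches between two nearly collinear keys can be updated by a delta rule, by heavy-ball momentum, or by alternating reflections and projections. Anonymous (2026) proved that, under an explicit condition, these rules are strictly ordered by their expected retrieval error at a random query time. We give a short, self-contained proof of that theorem in full. The bound for the delta family comes from an invariant wedge. For momentum, a rescaling of the error makes the collinear limit regular, and four linear equations then give the risk coefficient. No subset expansion, convolution integral, or estimate on derivatives of trajectories is needed. The same rescaling also gives a short proof of the comparison criterion for $K$ keys.

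## 1 Introduction

A fast-weight memory stores key–value pairs in a matrix $W$ that changes as the pairs arrive (Schmidhuber, 1992; Schlag et al., 2021). On a unit key $k$ with value $v$, the delta rule (Widrow & Hoff, 1960) with gain $\theta$ writes

$$W^+=W+\theta\,(v-Wk)k^\top .$$

Gain one projects the error and gain two reflects it. Heavy-ball momentum (Polyak, 1964) gives the memory a velocity, so that a correction keeps acting after its key has left.

Anonymous (2026), hereafter *the source*, compares these mechanisms when two keys $k_\pm\propto(1,\pm\varepsilon)^\top$ alternate at Poisson times and the memory is read at an exponential time. Its main theorem (Theorem 3.6 there) places momentum strictly between reflect–project and all delta flows with gain below one. The proof, which is the only earlier one we know of, spends most of its effort in two places. For delta flows it expands a matrix product over all subsets of the key visits. For momentum it bounds every $\varepsilon$-derivative of the random trajectory and then evaluates convolution integrals. This suggests a question:

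*Can the ordering be proved without solving for the trajectories?*

It can, by two observations. First, a delta flow never leaves the acute wedge between the lines $k_+^\perp$ and $k_-^\perp$. This gives the sharp lower bound and its strictness together (Theorem 3.1). Second, if the momentum error is written as $(-\varepsilon a,\,1-\varepsilon^2b)$, the equations for $(a,b)$ depend only on $\varepsilon^2$ and are regular at zero. Their moments at the query are therefore rational in $\varepsilon^2$, and at $\varepsilon=0$ the required moments solve four linear equations (Proposition 3.2).

The moment method is classical (Brissaud & Frisch, 1974; Shapiro & Loginov, 1978), and the results of Sections 3 and 4 all belong to the source. Our contribution is the shorter argument. Appendices A and B contain the whole proof of the main theorem and invoke no result of the source. Appendix C treats $K$ keys and is not needed for it. Appendix D records which ideas are inherited.

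## 2 Preliminaries

### 2.1 Memory updates

Values come from a fixed target, $v=W_\star k$. The rows of $W-W_\star$ evolve separately and their squared norms add, so we follow a single error row $f\in\mathbb R^d$. An update with gain $\theta$ at a unit key $k$ sends $f$ to $(I-\theta kk^\top)f$. Let $P_t$ be the orthogonal projector onto the key active at time $t$.

**Definition 2.1 (Update rules).**

(i) A *delta flow* $d\in\mathcal D$ obeys $\dot f_t=-\gamma_tP_tf_t$, where the rate $\gamma_t\ge0$ is locally integrable and may depend on the past.

(ii) The *momentum rule* $H(\alpha,\beta)$, with $\alpha,\beta>0$, obeys $\ddot f_t+\alpha\dot f_t+\beta P_tf_t=0$ and $\dot f_0=0$.

(iii) The rules P and RP project at time zero and afterwards act only at key changes. There P uses gains $1,1,1,\dots$ and *reflect–project* RP uses gains $2,1,2,1,\dots$.

### 2.2 Access model and retrieval risk

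The active key is indexed by a stationary finite Markov chain $X_t$ with law $\pi$ and generator $\Lambda=\rho(T-I)$. Here $\rho>0$ and $T$ is a transition matrix with zero diagonal. The query time $Q\sim\mathrm{Exp}(1)$ is independent of $X$, and the risk of a rule $j$ is

$$R_j(f_0)=\mathbb E\|f_Q\|^2 .$$

Key changes form a Poisson process of rate $\rho$. Their number $N$ before the query is independent of the sequence of visited keys, and $\Pr(N\ge n)=p^n$ with $p=\rho/(1+\rho)$. Thus $N$ and $\lfloor N/2\rfloor$ are geometric, with means $\rho$ and

$$\kappa=\frac{p^2}{1-p^2}=\frac{\rho^2}{1+2\rho}.$$

For $x\in[0,1]$, their generating functions are

$$\mathbb E\,x^N=\frac1{1+\rho(1-x)},\qquad \mathbb E\,x^{\lfloor N/2\rfloor}=\frac1{1+\kappa(1-x)}. \tag{1}$$

## 3 Retrieval risk ordering for two keys

**The two-key setting.** Let $0<\varepsilon<1$, $\varphi=\arctan\varepsilon$, and $k_\pm=(\cos\varphi,\pm\sin\varphi)^\top$. The sign $\xi_t\in\{\pm1\}$ of the active key starts uniform and flips at rate $\rho$. The strong and weak directions are $e_{\rm s}=(1,0)^\top$ and $e_{\rm w}=(0,1)^\top$, and we write $R^{\rm w}_j=R_j(e_{\rm w})$. In every expansion, all parameters other than $\varepsilon$ are fixed.

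**The delta family.** From the weak direction, every delta flow does worse than exact projection.

**Theorem 3.1 (Lower bound for delta flows).** *Every $d\in\mathcal D$ has $R^{\rm w}_d>L_\varepsilon$, and $\inf_{d\in\mathcal D}R^{\rm w}_d=R^{\rm w}_{\rm P}=L_\varepsilon$, where*

$$L_\varepsilon=\frac{\cos^2\varphi}{1+\rho\sin^22\varphi}=1-(1+4\rho)\,\varepsilon^2+O(\varepsilon^4).$$

**Mechanism.** The flow conserves the component of the error orthogonal to the active key. Inside the wedge, a key change keeps more than a fraction $\cos2\varphi$ of that component (Appendix B.1).

**The momentum rule.** Its risk also departs from one at order $\varepsilon^2$.

**Proposition 3.2 (Momentum risk).** *We have $R^{\rm w}_H=1-\bar c_{\rm H}\,\varepsilon^2+O(\varepsilon^4)$, where $z=1+2\rho$ and*

$$\bar c_{\rm H}=\frac{2\beta}{\alpha+1}-\frac{4\beta^2}{(\alpha+1)(2\alpha+4\beta+1)}\cdot\frac{z+2\alpha+2\beta+1}{z^2+\alpha z+\beta}. \tag{2}$$

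**Mechanism.** Averaging at the query turns a time derivative into multiplication by $1$, or by $z$ when the average is weighted by the sign of the key. The equations of motion thus become linear equations for moments (Appendix B.2).

**The reflect–project rule.** Here the risk is explicit for every initial error.

**Proposition 3.3 (Reflect–project risk).** *For $f_0=(x_{\rm s},x_{\rm w})^\top$,*

$$R_{\rm RP}(f_0)=\frac{x_{\rm s}^2\sin^2\varphi+x_{\rm w}^2\cos^2\varphi}{1+\kappa\sin^24\varphi}.$$

*In particular, $R^{\rm w}_{\rm RP}=1-\bar c_{\rm RP}\,\varepsilon^2+O(\varepsilon^4)$ with $\bar c_{\rm RP}=1+16\rho^2/(1+2\rho)$.*

**The strict ordering.** We can now state the main theorem.

**Theorem 3.4 (Strict ordering; Theorem 3.6 of the source).** *Let $\alpha,\beta,\rho>0$ satisfy*

$$1+4\rho<\bar c_{\rm H}<\bar c_{\rm RP}. \tag{3}$$

*Then, for all sufficiently small $\varepsilon>0$,*

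$$R^{\rm w}_{\rm RP}<R^{\rm w}_H<\inf_{d\in\mathcal D}R^{\rm w}_d=L_\varepsilon,
\qquad\text{and}\qquad R_{\rm RP}(f_0)<R_H(f_0)\ \text{ for every } f_0\neq0 .$$

*For $(\alpha,\beta)=(1,30)$, condition (3) holds exactly when $\rho\in(\rho_4,\rho_3)$, an interval that contains $[2,5]$. Here $\rho_3\approx5.9115$ and $\rho_4\approx1.7933$ are the largest real roots of, respectively,*

$$\begin{aligned}
p_3(\rho)&=328\rho^3-1886\rho^2-343\rho+176,\\
p_4(\rho)&=1312\rho^4-2788\rho^3+2184\rho^2-2615\rho+176 .
\end{aligned}$$

**Mechanism.** Condition (3) orders the three $\varepsilon^2$ coefficients. From the strong direction, the queries that precede the first key change already make momentum worse than RP (Appendix B.4).

## 4 The retrieval risk criterion for $K$ keys

**The $K$-key setting.** Let $k_i=(1,\varepsilon u_i)/\sqrt{1+\varepsilon^2\|u_i\|^2}$ with $u_1,\dots,u_K\in\mathbb R^{d-1}$, and let $T$ be irreducible and reversible. Choose $\pi$-orthonormal eigenvectors $\psi_0\equiv1,\psi_1,\dots,\psi_{K-1}$ of $T$, with eigenvalues $t_0=1,t_1,\dots,t_{K-1}$, and put $\mu_\ell=\sum_i\pi_i\psi_\ell(i)u_i$. As in the source, P and RP may now use a first gain $1+y$ with $|y|\le1$.

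**Lemma 4.1 (Risk coefficients).** *Fix $(s,w)\in\mathbb R\times\mathbb R^{d-1}$ and let $f_0=(\varepsilon s,w)$. For $j\in\{H,{\rm P},{\rm RP}\}$,*

$$R_j(f_0)=\|f_0\|^2-\varepsilon^2\Big[c_j(1)(s+\mu_0^\top w)^2+\sum_{\ell\ge1}c_j(t_\ell)(\mu_\ell^\top w)^2\Big]+O(\varepsilon^4).$$

*Here $c_H(t)$ is the right side of (2) at $z=1+\rho(1-t)$, and*

$$\begin{aligned}
c_{\rm P}(t)&=1-y^2+2\rho(1-t)+p\,\big(y^2+2y(1-t)\big),\\
c_{\rm RP}(t)&=1-y^2+2\kappa(1-t)(3-t)+p^2\big(y^2+2y(1-t)^2\big).
\end{aligned}$$

**Proposition 4.2 (Comparison criterion).** *For $j\in\{{\rm P},{\rm RP}\}$, put $g_\ell=c_j(t_\ell)-c_H(t_\ell)$ and $M=\sum_{\ell\ge1}g_\ell\mu_\ell\mu_\ell^\top$. Uniformly over unit vectors $(s,w)$,*

$$R_H(\varepsilon s,w)-R_j(\varepsilon s,w)=\varepsilon^2\big[g_0(s+\mu_0^\top w)^2+w^\top Mw\big]+O(\varepsilon^4). \tag{4}$$

*Hence, for all sufficiently small $\varepsilon>0$:*

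*(i) If $g_0>0$ and $M$ is positive definite, then $R_j(f_0)<R_H(f_0)$ for every $f_0\ne0$.*

*(ii) If a given $w$ has $w^\top Mw<0$, then $R_H(f_0)<R_j(f_0)$ at $f_0=(-\varepsilon\mu_0^\top w,\,w)$.*

**Mechanism.** Measuring the strong coordinate in units of $\varepsilon$ puts all blocks of the risk matrix at the same order. The source's Schur complement then appears as the completed square in (4).

## 5 Limitations

We simplify the proof and leave the scope of the theorem unchanged. The target is noiseless, momentum is a continuous flow with fixed parameters, and the threshold on $\varepsilon$ is not explicit. We do not address the source's experiments or its per-token updates.

## 6 Conclusion

The strict ordering follows from plane geometry for the momentum-free rules and from four moment equations for momentum. Rescaling before averaging reduces the analysis of the small-$\varepsilon$ limit to the inversion of one finite matrix.

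## A Auxiliary results

Let $Z_t\in\mathbb R^n$ solve $\dot Z=F_{X_t}(Z)$ with $Z_0=0$. Each $F_i$ is affine, and its coefficients are rational functions of $\varepsilon^2$ with no pole at zero. Let $V$ be the finite-dimensional space of functions $g(i,Z)$ that are polynomials of degree at most two in $Z$. Write

$$\dot g=F_i\cdot\nabla_Zg,\qquad \langle g\rangle_\varepsilon=\mathbb E\,g(X_Q,Z_Q).$$

**Lemma A.1 (Moments at the query).** *Suppose that at $\varepsilon=0$ the solution from each initial point is $O(1+t)$, uniformly over paths of $X$. Then, for small $\varepsilon\ge0$, every $g\in V$ is integrable at the query, and:*

*(i) $\langle g\rangle_\varepsilon=\langle g\rangle_0+O(\varepsilon^2)$.*

*(ii) If $g$ depends only on $Z$ with $g(0)=0$, and $\Lambda\psi=-\omega\psi$, then $\langle\psi\dot g\rangle_\varepsilon=(1+\omega)\langle\psi g\rangle_\varepsilon$.*

*Proof.* The generator $\mathcal L_\varepsilon g=\dot g+\Lambda g$ of $(X,Z)$ maps $V$ into itself. On bounded time intervals $Z$ has a deterministic bound, so Dynkin's formula $\frac{d}{dt}\mathbb E\,g(X_t,Z_t)=\mathbb E\,(\mathcal L_\varepsilon g)(X_t,Z_t)$ applies. From any initial state $(i,x)$ it gives

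$$\mathbb E_{i,x}\,g(X_t,Z_t)=(e^{t\mathcal L_\varepsilon}g)(i,x).$$

At $\varepsilon=0$ the left side is $O((1+t)^2)$. Taking $g$ to be a complex eigenvector shows that every eigenvalue of $\mathcal L_0$ on $V$ has real part at most $0$. By continuity, every eigenvalue of $\mathcal L_\varepsilon$ has real part below $1$ for small $\varepsilon$. Integrating against $e^{-t}\,dt$ then yields

$$\langle g\rangle_\varepsilon=\sum_i\pi_i\,\big((I-\mathcal L_\varepsilon)^{-1}g\big)(i,0), \tag{5}$$

first for $g=1+\|Z\|^2$, which proves integrability, and then for all $g\in V$. The right side is rational in $\varepsilon^2$ with no pole at zero, which proves (i). For (ii), apply (5) to $(I-\mathcal L_\varepsilon)(\psi g)=(1+\omega)\psi g-\psi\dot g$. The right side vanishes because $g(0)=0$. ∎

## B Proofs for the two-key setting

Let $n_\pm=(\mp\sin\varphi,\cos\varphi)^\top$. These unit vectors span the lines $k_\pm^\perp$ and meet at the acute angle $2\varphi$. Put $c=\cos2\varphi>0$.

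### B.1 Proof of Theorem 3.1

The open wedge $\mathcal W=\{\lambda_+n_++\lambda_-n_-:\lambda_\pm>0\}$ contains $e_{\rm w}$. Each $f\in\mathcal W$ makes an angle in $(0,2\varphi)$ with both edges, so

$$c\,\|f\|<n_\pm^\top f<\|f\|. \tag{6}$$

While the key $k_\sigma$ stays active from time $t_0$, a delta flow gives

$$f_t=\eta f_{t_0}+(1-\eta)(n_\sigma^\top f_{t_0})\,n_\sigma,\qquad \eta=\exp\Big(-\int_{t_0}^t\gamma\Big)\in(0,1].$$

By (6) the coefficient of $n_\sigma$ is nonnegative, so the error never leaves $\mathcal W$.

The height $h_t=n_{\xi_t}^\top f_t$ starts at $\cos\varphi$ and is constant between key changes. At a key change, (6) gives $h_{\rm new}>c\|f\|>c\,h_{\rm old}$. Hence, on every path,

$$\|f_Q\|>h_Q\ge c^N\cos\varphi .$$

The right side is the length of the error of P, which is projected from one edge to the other at each change. Squaring and using (1) gives $R^{\rm w}_d>R^{\rm w}_{\rm P}=L_\varepsilon$.

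For a constant rate $\gamma\to\infty$, the factor $\eta$ of each visit tends to zero, so $f_Q$ tends almost surely to the error of P. Since $\|f_Q\|\le1$, the risk tends to $L_\varepsilon$. The expansion of $L_\varepsilon$ follows from $\varphi=\varepsilon+O(\varepsilon^3)$. ∎

### B.2 Proof of Proposition 3.2

*Step 1: rescaling.* Write the error started from $e_{\rm w}$ as $f=(-\varepsilon a,\,1-\varepsilon^2b)^\top$. Then

$$P_tf=(\varepsilon r,\ \varepsilon^2\xi r)^\top,\qquad r=\frac{\xi-a-\varepsilon^2\xi b}{1+\varepsilon^2}.$$

The momentum equation becomes $\ddot a+\alpha\dot a=\beta r$ and $\ddot b+\alpha\dot b=\beta\xi r$, with $Z=(a,\dot a,b,\dot b)$ starting at zero. At $\varepsilon=0$ this system is

$$\ddot a+\alpha\dot a+\beta a=\beta\xi,\qquad \ddot b+\alpha\dot b=\beta(1-\xi a). \tag{7}$$

The first equation is a damped oscillator with bounded forcing, so $a$ and $\dot a$ are bounded from any initial point, uniformly over paths. The second then makes $\dot b$ bounded and $b=O(1+t)$. Thus Lemma A.1 applies. Since $\|f\|^2=1-\varepsilon^2(2b-a^2)+\varepsilon^4b^2$, part (i) gives

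$$R^{\rm w}_H=1-\varepsilon^2\langle2b-a^2\rangle+O(\varepsilon^4),$$

where from now on $\langle\cdot\rangle=\langle\cdot\rangle_0$.

*Step 2: four linear equations.* Put $m=\langle\xi a\rangle$, $A=\langle a^2\rangle$, and $B=\langle\dot a^2\rangle$. We have $\Lambda\xi=-2\rho\xi$. Part (ii), with $\psi=\xi$ and $g=a,\dot a$, gives

$$\langle\xi\dot a\rangle=zm,\qquad\langle\xi\ddot a\rangle=z^2m .$$

With $\psi=1$ and $g=b,\dot b,a^2,a\dot a,\dot a^2$, it gives

$$\langle\ddot b\rangle=\langle\dot b\rangle=\langle b\rangle,\qquad
\langle a\dot a\rangle=\tfrac12A,\qquad\langle a\ddot a\rangle=\tfrac12A-B,\qquad\langle\dot a\ddot a\rangle=\tfrac12B .$$

Average the first equation of (7) against $\xi$, $2a$, and $2\dot a$, and average the second as it stands:

$$\begin{aligned}
(z^2+\alpha z+\beta)\,m&=\beta,\\
(1+\alpha+2\beta)A-2B&=2\beta m,\\
\beta A+(1+2\alpha)B&=2\beta zm,\\
(1+\alpha)\langle b\rangle&=\beta(1-m).
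\end{aligned} \tag{8}$$

Eliminating $B$ from the middle two gives $(1+\alpha)(1+2\alpha+4\beta)A=2\beta m(1+2\alpha+2z)$. Therefore

$$2\langle b\rangle-A=\frac{2\beta}{1+\alpha}-\frac{4\beta m\,(z+2\alpha+2\beta+1)}{(1+\alpha)(1+2\alpha+4\beta)},$$

and substituting $m$ from the first line of (8) gives (2). ∎

### B.3 Proof of Proposition 3.3

Let $\sigma=\xi_0$. The first projection puts the error on the line $\mathbb Rn_\sigma$, with length $|n_\sigma^\top f_0|$. Reflection across $\mathbb Rn_{-\sigma}$ turns it through $4\varphi$ and preserves its length. The next projection returns it to $\mathbb Rn_\sigma$, multiplied by $\cos4\varphi$. Hence

$$\|f_Q\|^2=(n_\sigma^\top f_0)^2\,(\cos^24\varphi)^{\lfloor N/2\rfloor}.$$

Averaging over the independent variables $\sigma$ and $N$, with (1), gives the formula. Expanding it at $f_0=e_{\rm w}$ gives $\bar c_{\rm RP}=1+16\kappa$. ∎

### B.4 Proof of Theorem 3.4

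*Step 1: the weak direction.* The three expansions just proved, together with (3), give $R^{\rm w}_{\rm RP}<R^{\rm w}_H<L_\varepsilon=\inf_{d\in\mathcal D}R^{\rm w}_d$ for small $\varepsilon$.

*Step 2: every initial error.* Negating the second coordinate exchanges the keys and preserves the law of the access process. So $R_H(x_{\rm s},x_{\rm w})=R_H(x_{\rm s},-x_{\rm w})$. Since $f_Q$ is linear in $f_0$, averaging the two sides and using the parallelogram law gives

$$R_H(f_0)=x_{\rm s}^2R_H(e_{\rm s})+x_{\rm w}^2R^{\rm w}_H .$$

Proposition 3.3 splits $R_{\rm RP}$ in the same way, so it remains to compare the rules at $e_{\rm s}$.

Let $\zeta$ solve $\ddot\zeta+\alpha\dot\zeta+\beta\zeta=0$ with $\zeta(0)=1$ and $\dot\zeta(0)=0$. Until the first key change, the momentum error started from $e_{\rm s}$ has component $\zeta(t)\cos\varphi$ along the active key. Keeping only the event $N=0$,

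$$R_H(e_{\rm s})\ge\delta\cos^2\varphi,\qquad\delta=\int_0^\infty e^{-(1+\rho)t}\zeta(t)^2\,dt>0 .$$

The constant $\delta$ does not depend on $\varepsilon$, whereas $R_{\rm RP}(e_{\rm s})\le\sin^2\varphi=\varepsilon^2\cos^2\varphi$. So RP has the lower risk at $e_{\rm s}$ once $\varepsilon^2<\delta$.

*Step 3: the range of $\rho$.* The outer inequality $1+4\rho<\bar c_{\rm RP}$ in (3) forces $\rho>\frac12$. For $(\alpha,\beta)=(1,30)$,

$$\bar c_{\rm H}=\frac{30(82\rho^2+103\rho+16)}{41(2\rho^2+3\rho+16)},$$

and clearing denominators turns (3) into $p_3(\rho)<0<p_4(\rho)$. Now

$$\begin{aligned}
p_3(\tfrac12+x)&=328x^3-1394x^2-1983x-426,\\
p_4(\tfrac12+x)&=1312x^4-164x^3-30x^2-1866x-852 .
\end{aligned}$$

Divided by its highest power of $x$, each right side increases strictly on $x>0$, from $-\infty$ to a positive limit. So on $(\frac12,\infty)$ each $p_i$ has a single root $\rho_i$, where it passes from negative to positive. Thus (3) is equivalent to $\rho_4<\rho<\rho_3$. Finally, $p_4(2)=2370>0$ and $p_3(5)=-7689<0$, so $\rho_4<2$ and $\rho_3>5$. ∎

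## C Proofs for the $K$-key setting

### C.1 Proof of Lemma 4.1

*Step 1: rescaling.* The function $\chi(i)=s+u_i^\top w$ has coefficients $\chi_0=s+\mu_0^\top w$ and $\chi_\ell=\mu_\ell^\top w$ ($\ell\ge1$) in the basis $(\psi_\ell)$. Write $f=(\varepsilon(s-a),\,w-\varepsilon^2q)$ and $b=sa+w^\top q$. Then

$$\|f\|^2=\|f_0\|^2-\varepsilon^2(2b-a^2)+\varepsilon^4\|q\|^2,$$

and, when key $i$ is active,

$$P_tf=(\varepsilon r,\ \varepsilon^2ru_i),\qquad r=\frac{\chi(i)-a-\varepsilon^2u_i^\top q}{1+\varepsilon^2\|u_i\|^2}.$$

*Step 2: momentum.* The equations are $\ddot a+\alpha\dot a=\beta r$ and $\ddot q+\alpha\dot q=\beta ru_i$, and Lemma A.1 applies as in Appendix B.2. At $\varepsilon=0$,

$$\ddot a+\alpha\dot a+\beta a=\beta\chi,\qquad\ddot b+\alpha\dot b=\beta(\chi^2-\chi a).$$

Put $z_\ell=1+\rho(1-t_\ell)$ and $m_\ell=\beta/(z_\ell^2+\alpha z_\ell+\beta)$. Since $X_Q\sim\pi$, averaging the first equation against $\psi_\ell$ gives $\langle\psi_\ell a\rangle=\chi_\ell m_\ell$. The last three equations of (8) follow as before, with $(1,m,zm)$ on their right sides replaced by

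$$\big(\langle\chi^2\rangle,\ \langle\chi a\rangle,\ \langle\chi\dot a\rangle\big)=\sum_{\ell\ge0}\chi_\ell^2\,(1,\ m_\ell,\ z_\ell m_\ell).$$

By linearity, $\langle2b-a^2\rangle=\sum_{\ell\ge0}\chi_\ell^2\,c_H(t_\ell)$.

*Step 3: P and RP.* An update with gain $\theta$ adds $\theta r\,(1,u_i)$ to $(a,q)$ and lowers $\|f\|^2$ by $\theta(2-\theta)\|P_tf\|^2$. In particular, $\|f_Q\|^2$ is even in $\varepsilon$ along each path. Its fourth $\varepsilon$-derivative is $O((N+1)^4)$ for $|\varepsilon|\le1$, because the update matrices are contractions with bounded derivatives. Since $\mathbb EN^4<\infty$, Taylor's theorem gives

$$\|f_0\|^2-R_j(f_0)=\varepsilon^2\,\mathbb E\sum_{n=0}^N\theta_n(2-\theta_n)r_n^2+O(\varepsilon^4),$$

where $r_n$ is the value of $r$ at $\varepsilon=0$ just before update $n$.

Let $x_n$ be the value of $\chi$ at the $n$th visited key. At $\varepsilon=0$ we have $r_n=x_n-a$, and the update is $a\mapsto a+\theta_nr_n$. Moreover $\mathbb E\,x_nx_{n'}=\sum_\ell\chi_\ell^2\,t_\ell^{|n-n'|}$, so by linearity it suffices to treat a single mode, with $\mathbb E\,x_nx_{n'}=t^{|n-n'|}$. The first update contributes $1-y^2$, and reflections contribute nothing.

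- For P and $n\ge1$, we have $r_n=x_n-x_{n-1}$, with an additional term $-yx_0$ when $n=1$. Each difference has mean square $2(1-t)$, and on average $\rho$ of them occur. The additional term adds $y^2+2y(1-t)$, with probability $p$.
- For RP and even $n\ge2$, we have $r_n=x_n-2x_{n-1}+x_{n-2}$, with an additional term $yx_0$ when $n=2$. Each second difference has mean square $2(1-t)(3-t)$, and on average $\kappa$ of them occur. The additional term adds $y^2+2y(1-t)^2$, with probability $p^2$.

Summing gives $c_{\rm P}(t)$ and $c_{\rm RP}(t)$. ∎

### C.2 Proof of Proposition 4.2

Subtracting the expansions of Lemma 4.1 gives (4) for each $(s,w)$. The remainder is a quadratic form in $(s,w)$, so by polarization its bound is uniform on the unit sphere. In case (i) the bracket in (4) is positive definite and dominates the remainder. In case (ii) the bracket is negative at $s=-\mu_0^\top w$. ∎

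## D Extended related work

**The original proof.** Table 1 lists the steps of the source's proof of the main theorem that we replace.

Table 1: The two proofs of the strict ordering.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Delta bound | Expansion over subsets of visits, a count of sign changes, and two cases for strictness (D.2.1) | The wedge inequality (6) |
| Momentum remainder | Lyapunov matrix, Grönwall bound, induction on derivatives, differentiation under the integral, and parity (Lemma D.3, D.2.2) | One matrix inverse, rational in $\varepsilon^2$ |
| Momentum coefficient | Impulse response, two-time correlations, a triple integral, and an auxiliary differential equation (D.2.2) | The four equations (8) |
| Strong direction | Closed form of the limiting risk (D.2.2) | The event $N=0$ |
| Range of $\rho$ | Estimates on $[2,5]$ and four located roots (D.2.4) | Coefficient signs after one shift |

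Several ideas are taken from the source. These are the plan of comparing three $\varepsilon^2$ coefficients, the use of the component along $n_\sigma$ and of the large-rate limit, the sign symmetry, and the polynomials $p_3$ and $p_4$. Appendix B.3 is its block computation in geometric words, and the derivative bound for P and RP in Appendix C.1 comes from its Lemma E.2. Up to signs, the source also obtains (7) as the equations of two Taylor coefficients, and it applies energy identities like ours to the impulse response. What we add is the invariant wedge and the use of $(a,b)$ as exact coordinates. With these coordinates, a single lemma both justifies the expansion and evaluates it.

**Moment equations.** Closed moment equations are standard for linear systems with Markov coefficients (Brissaud & Frisch, 1974; Costa et al., 2013), and the source solves them for its numerical results. The matrix-exponential formula in Lemma A.1 is the basic property of polynomial processes (Cuchiero et al., 2012). Part (ii) of the lemma is a Laplace-transformed form of the differentiation formula of Shapiro & Loginov (1978), which is widely used for randomly switched oscillators (e.g., Burov & Gitterman, 2016). We claim no novelty for these tools.

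**Projections and relaxation.** The contraction of alternating projections by the cosine of the angle is classical (Aronszajn, 1950), as are invariant-cone arguments and the identity for the decrease of $\|f\|^2$ under a relaxed projection. Peng & Yin (2024) show that, for least squares with two blocks of orthonormal columns, tuned block step sizes give a better asymptotic rate than heavy-ball momentum. Their result concerns deterministic cyclic updates and does not give the risk at a random query time.
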